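# Sharp Small-Gain Conditions for Multivariable LTI Systems with Time-Varying Delays using Dynamic IQCs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which frequency-wise gain bounds guarantee stability of a linear time-invariant (LTI) plant in feedback with a rate-bounded time-varying delay. A bound is called valid if it does so for all stable, strictly proper plants of every dimension. For continuous weights that are positive away from zero frequency and grow at most linearly, we prove that a bound is valid if and only if it follows from a frequency-scaled integral quadratic constraint (IQC) for the delay.

For delays with $0\le\tau\le h$ and $|\dot\tau|\le r\le2$, the best weight on the delay difference is $\min\{h|\omega|,\sqrt{1+(r-1)_+h|\omega|}\}$, up to absolute constants on every octave. For bounded delays of arbitrary size, the exact small-gain threshold is given by a scaling $|\omega|^{2\beta}$ with $0\le\beta\le1$. The classical sufficient threshold $\sqrt{1-r}$ vanishes as $r\to1$. The exact threshold is at least $1/\sqrt{1+r}$ for $r\le1$, equals this value for $0.96\le r\le1$, and is zero for $r>1$.

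## 1 Introduction

Time-varying delays occur in networked control, transport processes and many other applications. Their effect on stability depends on both the delay bound $h$ and the rate bound $r$. In the basic Lyapunov–Krasovskii functional (LKF) condition, the rate enters through the factor $1-r$. In input-output terms, the delay has $\mathcal L_2$ gain $1/\sqrt{1-r}$, so a plant $G$ tolerates it if $\|G\|_\infty<\sqrt{1-r}$ [2].

Integral quadratic constraints (IQCs) [3] allow frequency-dependent descriptions. For the difference between a signal and its delayed copy, Kao and Lincoln [4] obtained the rate-free weight $h|\omega|$. Kao and Rantzer [5] derived rate-dependent weights, which are reviewed and extended in [6]. One levels off at $1+1/\sqrt{1-r}$ and requires $r<1$. Another, as quoted in [1], levels off near $\sqrt{8/(2-r)}$ and is used for $r<2$. Wu [1] builds convex state-feedback synthesis for delayed linear parameter-varying (LPV) systems on these two weights, and argues that IQCs make the sources of conservatism visible.

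These criteria are sufficient conditions, as are the operator bounds in [7] and the recent tests in [8]. Even a sharp operator norm need not give a sharp stability criterion, because an LTI plant cannot move energy between frequencies. It is therefore unclear how much of the known rate dependence is real, and whether dynamic IQCs can express the correct dependence.

This paper answers these questions for criteria that bound the gain of a stable, strictly proper LTI plant at each frequency.

1. Such a criterion is valid for plants of all dimensions if and only if it comes from a frequency-scaled IQC (Theorem 1). This holds for every delay bound, every bounded rate interval with zero in its interior, and every weight satisfying Assumption 1. If no scaling exists, some plant satisfying the criterion is destabilized by an admissible periodic delay.
2. For $0<r\le2$, the best delay-dependent weight is determined on every octave up to absolute constants (Theorem 2). It is uniformly bounded for $r\le1$ and grows like $\sqrt{|\omega|}$ for $r>1$. In particular, the bounded multiplier used in [1] for $1<r<2$ certifies some unstable systems.
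3. The exact delay-independent threshold is given by a power-law scaling (Theorem 3). It is found in closed form for several ranges of rate bounds. Under $|\dot\tau|\le r$, it equals $1/\sqrt2$ at $r=1$ and is zero for $r>1$.

The converse statements concern classes of plants, and the unstable plants we construct are multivariable. We do not claim necessity for an individual plant or for a fixed number of channels.

The separation argument in Theorem 1 follows the work of Megretski and Treil [9], Shamma [10], and Poolla and Tikku [11]; see also the converse IQC theorems in [12]. In those results the perturbation ranges over a set defined by norm bounds or IQCs. Here it must be an actual delay. Differentiating a delay equation to improve stability tests is also known [13], and the sufficiency of $1/\sqrt{1+r}$ is an elementary instance of that idea. The contributions here are the exactness and optimality results.

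**Notation.** Signals are defined on $\mathbf R$ and may be complex. We write $\hat v$ for the Fourier transform, $\|v\|$ for the $\mathcal L_2$ norm, and $H^k$ for the Sobolev spaces. For $X\ge0$,
$$\|v\|_X^2=\frac1{2\pi}\int X(\omega)|\hat v(\omega)|^2d\omega ,$$
and $|v|_\beta$ denotes this quantity's square root when $X=|\omega|^{2\beta}$. The largest singular value is $\bar\sigma$, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive constants that may change between occurrences.

Sections 2 and 3 give preliminaries and the problem statement. Sections 4–6 prove the three theorems. Section 7 evaluates the threshold, and Section 8 concludes.

## 2 Preliminaries

Let $0<h\le\infty$ and let $a<1<b$ be real. Denote by $\mathcal T(h;a,b)$ the set of bounded Lipschitz functions $\tau$ on $\mathbf R$ with
$$0\le\tau\le h,\qquad a\le1-\dot\tau\le b\quad\text{a.e.}$$
The symmetric class is $\mathcal T_{h,r}=\mathcal T(h;1-r,1+r)$, $r>0$. Put
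$$f(t)=t-\tau(t),\qquad \mathcal D_\tau v=v\circ f,\qquad \mathcal S_\tau=I-\mathcal D_\tau .$$

Let $\bar\tau=\sup\tau$. Integrating the derivatives of $v$ and $|v|^2$ over $[t-\tau(t),t]$ and applying Cauchy–Schwarz gives, for $v\in H^1$,
$$\|\mathcal S_\tau v\|\le\bar\tau\|\dot v\|,\qquad \|\mathcal D_\tau v\|^2\le\|v\|^2+2\bar\tau\|v\|\|\dot v\|. \tag{1}$$
Since $(\mathcal D_\tau v)'=\dot f\,\mathcal D_\tau\dot v$, the operator $\mathcal D_\tau:H^2\to H^1$ is bounded.

The substitution formula $\int|v\circ f|^2\dot f\,dt=\|v\|^2$ holds for $v\in H^1$, whether or not $f$ is monotone. For $v\in H^2$ it gives
$$\|\mathcal D_\tau v\|^2\le a^{-1}\|v\|^2\quad(a>0),\qquad \|(\mathcal D_\tau v)'\|^2\le b\|\dot v\|^2\quad(a\ge0). \tag{2}$$

We use the following case of the Stein–Weiss interpolation theorem.

**Lemma 1 ([14]).** *For $i=0,1$, suppose that $c\min\{1,\omega^2\}\le X_i\le C(1+\omega^2)$ and $\|\mathcal D_\tau v\|_{X_i}\le\mu_i\|v\|_{X_i}$ on $H^2$. Then, for $0<\theta<1$, the same inequality holds with weight $X_0^{1-\theta}X_1^\theta$ and constant $\mu_0^{1-\theta}\mu_1^\theta$.*

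## 3 Problem Formulation

Fix $\mathcal T=\mathcal T(h;a,b)$ and a scalar nominal delay model $\Phi\in\mathbf{RH}_\infty$. A *plant* is a strictly proper $G\in\mathbf{RH}_\infty^{n\times n}$, where $n$ is arbitrary. Consider the loop
$$v=Gw,\qquad w=\Delta_\tau v:=\mathcal D_\tau v-\Phi v. \tag{3}$$
With Hurwitz realizations of $G$ and $\Phi$, this is a state-delayed system $\dot x=A_0x+A_1\mathcal D_\tau x$, and stability refers to that system. The choice $\Phi=0$ gives the usual small-gain loop. The choice $\Phi=1$ gives $\Delta_\tau=-\mathcal S_\tau$, which is the model transformation used in [1].

We study criteria of the form
$$\sup_\omega\ \phi(\omega)\,\bar\sigma(G(j\omega))<1. \tag{4}$$

**Assumption 1.** The weight $\phi$ is even and continuous, and $0<\phi(\omega)\le C(1+|\omega|)$ for $\omega\ne0$.

**Definition 1.** A weight satisfying Assumption 1 is *valid* if (3) is exponentially stable for every plant satisfying (4) and every $\tau\in\mathcal T$.

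**Definition 2.** A *scaling* for $\phi$ is an even measurable function $X\ge0$ such that
$$X\le C(1+\omega^2),\qquad \phi^2X\ge c\min\{1,\omega^2\}\quad\text{a.e.}, \tag{5}$$
$$\|\Delta_\tau v\|_X\le\|v\|_{\phi^2X}\qquad\text{for all }\tau\in\mathcal T,\ v\in H^2. \tag{6}$$

Condition (6) is the IQC with multiplier $\mathrm{diag}\{\phi^2X,-X\}$. It extends from scalar to vector signals by summation. The multipliers in the example of [1] have this form with $X$ independent of frequency.

Applying (6) to a constant delay, and using $X>0$ a.e., gives
$$|e^{-j\omega\tau}-\Phi(j\omega)|\le\phi(\omega)\qquad\text{for every constant }\tau\in\mathcal T. \tag{7}$$

## 4 Exactness of Dynamic IQCs

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(i) The weight $\phi$ is valid.*

*(ii) No plant satisfying (4) has an exponentially growing solution of (3) for a periodic $\tau\in\mathcal T$.*

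*(iii) The weight $\phi$ has a scaling.*

Call $(u,\tau)$ a *test pair* if $u$ is scalar, $\hat u\in C_c^\infty$ and $\tau\in\mathcal T$. Then $\Delta_\tau u$ is integrable, so the function
$$q_{u,\tau}=|\widehat{\Delta_\tau u}|^2-\phi^2|\hat u|^2$$
is continuous. The first lemma combines several test pairs into one unstable loop.

**Lemma 2.** *Let $B\subset\mathbf R$ be compact and nonempty. Let $(u_k,\tau_k)$, $k=1,\dots,n$, be test pairs with $\operatorname{supp}\hat u_k\subset B$ and $\sum_kq_{u_k,\tau_k}>0$ on $B$. Then (ii) fails.*

*Proof.* **A periodic signal.** Take $L$ large and put $T=nL$. Define a $T$-periodic delay by $\tau(t)=\tau_k(t-kL)$ for $|t-kL|\le L/4$, with linear interpolation in between. The interpolating slopes are $O(1/L)$, so $\tau\in\mathcal T$.

Define a vector signal $v$ with components $\sum_{m\in\mathbf Z}u_k(t-kL-mT)$, and put $w=\Delta_\tau v$. Let $v_l,w_l\in\mathbf C^n$ be the Fourier coefficients at $\omega_l=2\pi l/T$. Their $k$th components have moduli
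$$T^{-1}|\hat u_k(\omega_l)|,\qquad T^{-1}|\widehat{\Delta_{\tau(\cdot+kL)}u_k}(\omega_l)|.$$
The delays $\tau(\cdot+kL)$ and $\tau_k$ are uniformly bounded and agree on $[-L/4,L/4]$. Since $u_k$ decays rapidly, $\Delta_{\tau(\cdot+kL)}u_k\to\Delta_{\tau_k}u_k$ in $\mathcal L_1$. The Fourier transforms therefore converge uniformly.

Hence we can fix $L$ so that $v\ne0$ and
$$|w_l|>\phi(\omega_l)|v_l|\quad(\omega_l\in B),\qquad v_l=0\quad(\omega_l\notin B).$$
Set $M_l=v_lw_l^*/|w_l|^2$ for $\omega_l\in B$, and $M_l=0$ otherwise. Then $M_lw_l=v_l$ and $\phi(\omega_l)\bar\sigma(M_l)<1$ for all $l$.

**A rational plant.** Consider the finite sum
$$G_\epsilon(s)=\sum_l\frac{\epsilon M_l}{s-j\omega_l+\epsilon}.$$
On a small fixed neighborhood of $\omega_l\in B$, its gain is at most $\bar\sigma(M_l)+O(\epsilon)$. Outside these neighborhoods, its gain is $O(\epsilon/(1+|\omega|))$. Assumption 1 gives
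$$\limsup_{\epsilon\to0}\ \sup_\omega\phi\,\bar\sigma(G_\epsilon)<1 .$$

Put $\sigma=\epsilon^2$. On continuous $T$-periodic functions, define
$$K_\epsilon=G_\epsilon(\cdot+\sigma)\big(e^{-\sigma\tau}\mathcal D_\tau-\Phi(\cdot+\sigma)\big),$$
where transfer functions act on Fourier coefficients. We have $G_\epsilon(\sigma+j\omega_l)-M_l=O(\epsilon/(1+|l|))$, which tends to zero in $\ell_2$. Thus the first factor converges in norm as a map from periodic $\mathcal L_2$ functions to continuous ones. The second converges in norm to $\Delta_\tau$ as a map in the other direction.

So $K_\epsilon$ converges in norm to a finite-rank operator $K_0$ with $K_0v=v$. Isolated eigenvalues of finite multiplicity persist under norm perturbations. Hence $K_\epsilon y_\epsilon=\lambda_\epsilon y_\epsilon$ for some $y_\epsilon\neq0$ and $\lambda_\epsilon\to1$. For small $\epsilon$, the system $G=G_\epsilon/\lambda_\epsilon$ satisfies (4), and $e^{\sigma t}y_\epsilon(t)$ solves (3).

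Finally, separate real and imaginary parts. The resulting real $2n\times2n$ plant is unitarily equivalent to $\mathrm{diag}\{G(s),\overline{G(\bar s)}\}$. It satisfies (4) because $\phi$ is even. ∎

The second lemma provides the regularity of the scaling. It uses the fact that an oscillating delay transfers energy between frequencies. Put $r_0=\min\{1-a,b-1\}>0$.

**Lemma 3.** *Let $2<R\le\infty$. Let $\mathsf X$ be a nonnegative locally finite measure on $\mathbf R$ such that*
$$\int|\widehat{\Delta_\tau u}|^2d\mathsf X\le\int\phi^2|\hat u|^2d\mathsf X$$
*for all test pairs with $\operatorname{supp}\hat u\subset(-R,R)$. Then $\mathsf X$ has a density $X$, and for almost all $(\xi,\eta)\in(-R,R)\times\mathbf R$,*
$$\min\Big\{1,\frac{h|\xi|}2,\frac{r_0|\xi|}{|\eta-\xi|}\Big\}^2X(\eta)\le9\phi(\xi)^2X(\xi). \tag{8}$$

*Proof.* Take $\tau(t)=\alpha(1+\sin(\nu t+\vartheta))$ with $\nu\ne0$, $0<2\alpha\le h$ and $\alpha|\nu|\le r_0$. The Bessel expansion $e^{-jz\sin\theta}=\sum_kJ_k(z)e^{-jk\theta}$ gives
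$$\widehat{\mathcal D_\tau u}(\omega)=\sum_ke^{-jk\vartheta}\Big[J_k(\alpha\xi)e^{-j\alpha\xi}\hat u(\xi)\Big]_{\xi=\omega+k\nu}.$$
Subtracting $\Phi\hat u$ changes only the term $k=0$. Average the hypothesis over $\vartheta$ and keep only the term $k=-1$. Since $\hat u$ is arbitrary, we obtain an inequality between measures on $(-R,R)$:
$$J_1(\alpha\xi)^2\,\mathsf X(d\xi+\nu)\le\phi(\xi)^2\,\mathsf X(d\xi). \tag{9}$$

Let $E$ be a Lebesgue-null Borel set of diameter at most $1/2$. There is an interval of values $\nu$ for which $E-\nu\subset[1,2]$. With one sufficiently small $\alpha$, (9) gives $\mathsf X(E)\le C\mathsf X(E-\nu)$ on that interval. By Fubini's theorem, the right side has zero integral in $\nu$. Thus $\mathsf X(E)=0$, and $\mathsf X$ has a density.

Inequality (9) now holds for the densities, for almost all $(\xi,\nu)$ and all admissible rational $\alpha$. By continuity it holds for all admissible $\alpha$. Put $\eta=\xi+\nu$ and $\alpha=\min\{1/|\xi|,h/2,r_0/|\nu|\}$. Since $|J_1(z)|\ge|z|/3$ for $|z|\le1$, (8) follows. ∎

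*Proof of Theorem 1.* The implication (i)⇒(ii) is immediate.

**(ii)⇒(iii).** Fix $R>2$. Consider the convex cone in $C[-R,R]$ generated by the functions $q_{u,\tau}$ with $\operatorname{supp}\hat u\subset(-R,R)$. Positive coefficients can be absorbed into $u$, so by Lemma 2 this cone contains no strictly positive function. The Hahn–Banach theorem gives a nonzero nonnegative measure on $[-R,R]$ against which every such $q_{u,\tau}$ has nonpositive integral.

By Lemma 3, this measure has a density $X_R$ satisfying (8). If $X_R$ vanished a.e. on $[1,2]$, then (8) would force it to vanish a.e. We may therefore normalize $\int_1^2X_R=1$.

Integrating (8) over $\xi\in[1,2]$ gives $X_R(\eta)\le C(1+\eta^2)$. Integrating it over $\eta\in[1,2]$ gives $\phi(\xi)^2X_R(\xi)\ge c\min\{1,\xi^2\}$ for $|\xi|<R$. Neither constant depends on $R$.

Let $X/(1+\omega^2)$ be a weak-$*$ limit in $\mathcal L_\infty$ of $X_R/(1+\omega^2)$ along a sequence $R\to\infty$. Then (5) holds. For each test pair, $(1+\omega^2)q_{u,\tau}$ is integrable, because $\Delta_\tau u\in H^1$. Hence (6) holds for test pairs. Both sides of (6) are continuous on $H^2$, so it holds on $H^2$ by density. Conjugating signals shows that $X(-\omega)$ also satisfies (6). Thus $X(\omega)+X(-\omega)$ is a scaling.

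**(iii)⇒(i).** We use a homotopy as in [3], but in $H^2$. Fix $G$ and $\tau$. Let $\theta<1$ be the supremum in (4), and put $Y=\phi^2X\le C(1+\omega^2)^2$. Since $G$ is strictly proper, $G\Delta_\tau$ is bounded on $H^2$.

For $v\in H^2$ and $\lambda\in[0,1]$, let $g=v-\lambda G\Delta_\tau v$. Then
$$\|G\Delta_\tau v\|_Y\le\theta\|\Delta_\tau v\|_X\le\theta\|v\|_Y,$$
so $\|v\|_Y\le C\|g\|_{H^2}$. By (5), for each $\delta>0$ we have $\omega^2\le\delta^2\omega^4+C_\delta Y$. Therefore
$$\|\dot v\|\le\delta\|\ddot v\|+C_\delta\|g\|_{H^2}.$$
Since $\omega G(j\omega)$ is bounded, (1) also gives
$$\|\ddot v\|\le\|\ddot g\|+C\|(\Delta_\tau v)'\|\le\|\ddot g\|+C\big(\|\dot v\|+\|\dot v\|^{1/2}\|\ddot v\|^{1/2}\big).$$
Thus $\|\ddot v\|\le C(\|\ddot g\|+\|\dot v\|)$. Taking $\delta$ small bounds both derivatives by $C\|g\|_{H^2}$.

Next, $v=\lambda G(1-\Phi)v-\lambda G\mathcal S_\tau v+g$. By (7) with $\tau=0$, we have $\|G(1-\Phi)\|_\infty\le\theta$. Hence
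$$(1-\theta)\|v\|\le\bar\tau\|G\|_\infty\|\dot v\|+\|g\|.$$
We have proved $\|v\|_{H^2}\le C\|g\|_{H^2}$, uniformly in $\lambda$. By causality and the method of continuity, $I-G\Delta_\tau$ is invertible on the subspace of $H^2$ consisting of functions that vanish for $t\le t_0$. The bound on the inverse does not depend on $t_0$.

Let $x$ be a solution starting at $t_0$, and write $\|x_t\|=\sup_{[t-\bar\tau,t]}|x|$. Choose a smooth cutoff $\chi$ that is $0$ for $t\le t_0+\bar\tau$ and $1$ for $t\ge t_0+\bar\tau+1$. Then $\chi x$ solves the state equation with zero initial data and forcing
$$d=\dot\chi\,x+(\chi-\mathcal D_\tau\chi)A_1\mathcal D_\tau x.$$
This forcing is compactly supported, and Gronwall's inequality gives $\|d\|_{H^1}\le C\|x_{t_0}\|$.

The output $v$ associated with $\chi x$ therefore solves $v=G\Delta_\tau v+g$ with $\|g\|_{H^2}\le C\|x_{t_0}\|$. By uniqueness for this Volterra equation, it is the $H^2$ solution found above. Since the realizations are Hurwitz, $\|\chi x\|_{H^1}\le C\|x_{t_0}\|$. Consequently
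$$\sup_{t\ge t_0}\|x_t\|^2+\int_{t_0}^\infty\|x_t\|^2dt\le C\|x_{t_0}\|^2 .$$
So $\|x_t\|\le\|x_{t_0}\|/2$ at some time within $4C$ of $t_0$. Iterating this and using the supremum bound gives exponential stability. ∎

## 5 Delay-Dependent Conditions

We now identify the best weight for the operator $\mathcal S_\tau$. Define
$$m(\omega)=\min\Big\{h|\omega|,\ \sqrt{1+(r-1)_+h|\omega|}\Big\}.$$

**Theorem 2.** *Let $\Phi=1$ and $\mathcal T=\mathcal T_{h,r}$, with $h<\infty$ and $0<r\le2$. There are absolute constants $C_0,c_0>0$ with the following properties.*

*(i) The weight $C_0m$ is valid, with scaling $X=1+|h\omega|^{3/2}$.*

*(ii) Every valid weight satisfies $\max_{[\Omega,2\Omega]}\phi\ge c_0m(\Omega)$ for all $\Omega>0$.*

The lower bound uses delays that traverse the same part of a signal many times.

**Lemma 4.** *Let $\Phi$ be arbitrary, $h<\infty$, and $a\le-\epsilon$ with $0<\epsilon\le1$. There are absolute constants $c_1,c_2>0$ such that every valid weight satisfies*
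$$\max_{[\Omega,2\Omega]}\phi^2\ge c_1\epsilon h\Omega-c_2\qquad(\Omega>0).$$

*Proof.* Rescale time so that $\Omega=1$. Fix $u\neq0$ with $0\le\hat u\in C_c^\infty(1,2)$. Then $\dot u(0)\ne0$. Let $\delta,\epsilon_0\in(0,1)$ and put $\epsilon'=\epsilon_0\epsilon$.

In one *cycle*, $f$ moves from $0$ to $-\delta$ with slope $-\epsilon'$ and returns to $0$ with slope $1$. Let $p=u\circ f-u(0)$ during one cycle, and $p=0$ elsewhere.

For $\omega\in[1,2]$, the forward part contributes a term of modulus $\delta|\dot u(0)|+O(\delta^2)$ to the Fourier transform of $\dot p$. By one integration by parts, the backward part contributes at most $\epsilon'(2\sup|\dot u|+\delta\sup|\ddot u|)$. Fix first $\delta$ and then $\epsilon_0$ as sufficiently small absolute constants. Then $|\hat p|\ge c$ on $[1,2]$.

Let $L=\delta/\epsilon'+\delta+1$ and $M=\lfloor(h-\delta)/L\rfloor$. Then $M\ge c\epsilon h-2$, and we may assume $M\ge1$. For $\vartheta\in\{0,1\}^M$, define $f$ as follows.

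- For $t\le0$, put $f(t)=t$.
- On $[0,ML]$, put $f=0$, except for cycles starting at the times $(i-1)L+\vartheta_i$, $i=1,\dots,M$.
- After $ML$, let $f$ increase with slope $b$ until it meets $t$, and put $f(t)=t$ thereafter.

Each resulting delay $\tau_\vartheta$ belongs to $\mathcal T$. The signal $\Delta_{\tau_\vartheta}u$ is the sum of a term independent of $\vartheta$ and $M$ translates of $p$. Choose the $\vartheta_i$ independently and uniformly. Since a second moment is at least the variance,
$$\mathbf E\,|\widehat{\Delta_{\tau_\vartheta}u}(\omega)|^2\ge M|\hat p(\omega)|^2\sin^2(\omega/2)\ge cM,\qquad 1\le\omega\le2 .$$
If $cM>\max_{[1,2]}\phi^2|\hat u|^2$, then Lemma 2 applies to these $2^M$ test pairs and contradicts validity. Hence $\max_{[1,2]}\phi^2\ge cM$. ∎

*Proof of Theorem 2.* Rescale to $h=1$ and put $\epsilon=(r-1)_+$. All constants in this proof are absolute.

**(ii)** By Theorem 1 and (7), $\phi(\Omega)\ge\frac2\pi\min\{\Omega,1\}$. This proves the claim when $\epsilon\Omega\le1+2c_2/c_1$. Otherwise Lemma 4 gives $\max\phi^2\ge\frac{c_1}4(1+\epsilon\Omega)$.

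**(i)** The bounds (5) are clear. Since the weights are even, it suffices to prove (6) for real signals.

Suppose first that $y$ is real and has spectrum in $[-\Lambda,\Lambda]$. Put $k=1+\epsilon\Lambda$ and $w=\mathcal D_\tau y$. We have $|\dot f|\le\dot f+2\epsilon$, so the substitution formula and (1) give
$$\int|\mathcal D_\tau y|^2|\dot f|\,dt\le\|y\|^2+2\epsilon\|\mathcal D_\tau y\|^2\le4k\|y\|^2 .$$
The same inequality holds for $\dot y$. Using $|\dot f|\le3$ and Cauchy–Schwarz, we obtain
$$\|\dot w\|^2\le12k\|\dot y\|^2,\qquad \int\big|(w|w|)'\big|\,dt\le8k\Lambda\|y\|^2. \tag{10}$$

Write $\delta_tw=w(\cdot+t)-w$. The first bound gives $\|\delta_tw\|^2\le12k\Lambda^2t^2\|y\|^2$. For real $p,q$ we have $(p-q)^2\le2\big|p|p|-q|q|\big|$. The second bound therefore gives $\|\delta_tw\|^2\le16k\Lambda t\|y\|^2$. Together,
$$\|\delta_tw\|\le4\sqrt k\,\min\{\Lambda t,\sqrt{\Lambda t}\}\,\|y\|. \tag{11}$$

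Now split a real $v\in H^2$ as $\sum_{i\ge0}v_i$. Here $v_0$ has spectrum in $|\omega|\le1$, and $v_i$ has spectrum in $2^{i-1}<|\omega|\le2^i$. Put
$$v_+=\sum_{i\ge1}v_i,\qquad e_i=2^{3i/4}\sqrt{1+\epsilon2^i}\,\|v_i\|,\qquad \zeta(x)=\min\{x^{1/4},x^{-1/4}\}.$$
Plancherel's theorem and (11) give
$$|\mathcal D_\tau v_+|_{3/4}^2=C\int_0^\infty t^{-3/2}\|\delta_t\mathcal D_\tau v_+\|^2\frac{dt}t\le C\int_0^\infty\Big(\sum_{i\ge1}\zeta(2^it)e_i\Big)^2\frac{dt}t\le C\sum_{i\ge1}e_i^2 .$$
The last step uses Cauchy–Schwarz, $\sup_t\sum_i\zeta(2^it)<\infty$ and $\int_0^\infty\zeta(t)\,dt/t<\infty$.

By (1), $\|\mathcal D_\tau v_i\|\le\sqrt3\,2^{-i/4}e_i$, so also $\|\mathcal D_\tau v_+\|^2\le C\sum e_i^2$. Clearly $\|v_+\|_X^2\le C\sum e_i^2$. For the low-frequency part, (1) and (10) give $\|\mathcal S_\tau v_0\|_{H^1}\le C\|\dot v_0\|$. Hence
$$\|\mathcal S_\tau v\|_X^2\le C\Big(\|\dot v_0\|^2+\sum_{i\ge1}e_i^2\Big)\le C_0^2\|v\|_{m^2X}^2 .$$
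The last inequality holds because $m=|\omega|$ for $|\omega|\le1$ and $m^2\ge(1+\epsilon|\omega|)/2$ for $|\omega|\ge1$. Theorem 1 now gives validity. ∎

**Remark 1.** For $r\le1$ there is a simple explicit family of valid weights. Put $k_r=1+\sqrt{1+r}$. By (1) and (2), for each $\lambda\ge0$ the function $X=1+\lambda\omega^2$ is a scaling for
$$\phi_\lambda(\omega)=|\omega|\sqrt{\frac{h^2+\lambda k_r^2}{1+\lambda\omega^2}}.$$
The choice $\lambda=0$ recovers the criterion of [4]. The choice $\lambda=h^2/k_r^2$ gives $\phi_\lambda\le\sqrt2\min\{h|\omega|,k_r\}$. This remains bounded at $r=1$, where $1+1/\sqrt{1-r}$ diverges.

**Remark 2.** For $r>1$, Lemma 4 shows that no bounded weight is valid, however small $h$ is. Thus there are unstable loops with $\Phi=1$ whose plants $G=C_G(sI-A_G)^{-1}B_G$ have arbitrarily small $\mathcal H_\infty$ norm. Put $A_d=B_GC_G$ and $Q=C_G^TC_G+\delta I$. Then
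$$\|Q^{1/2}(sI-A_G)^{-1}A_dQ^{-1/2}\|_\infty\le\|G\|_\infty+O(\sqrt\delta). \tag{12}$$
For $1<r<2$, such a system $\dot x=A_Gx-A_d\mathcal S_\tau x$ passes the test based on the multiplier $\Pi_2$ as stated in [1], with scaling matrix $Q$. That multiplier therefore does not certify the designs reported there for $r=1.2$, $1.5$ and $1.7$. This does not imply that those particular designs are unstable.

## 6 Delay-Independent Conditions

In this section $\Phi=0$ and $h=\infty$. Let $\gamma^*(a,b)$ be the largest $\gamma\ge0$ such that every plant with $\|G\|_\infty<\gamma$ gives an exponentially stable loop for all $\tau\in\mathcal T(\infty;a,b)$. Define
$$N(\beta)=\sup_{\tau\in\mathcal T}\ \sup_{0\ne v\in H^2}\frac{|\mathcal D_\tau v|_\beta}{|v|_\beta},\qquad0\le\beta\le1 .$$
For $1<K\le\infty$, define
$$\kappa(K)=\frac12\sup_{\|\psi\|=1}\int_0^\infty\!\!\int_0^\infty\psi(x)\psi(y)\Big(\frac1{x+y+1}-\frac1{x+y+K}\Big)dx\,dy,$$
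where $\psi$ ranges over real functions in $\mathcal L_2(0,\infty)$.

The kernel $1/(x+y+g)$ has the same operator norm for all $g>0$, by dilation. Letting $g\to0$ and using the sharp form of Hilbert's inequality shows that this norm is $\pi$. By monotone convergence, $\kappa(K)$ increases to $\kappa(\infty)=\pi/2$.

**Theorem 3.** *Let $a<1<b$.*

*(i) With the convention $1/\infty=0$,*
$$\gamma^*(a,b)=\max_{0\le\beta\le1}\frac1{N(\beta)}.$$

*(ii) If $a\ge0$, then, with $b/0=\infty$,*
$$\max\{a,\,1/b\}\le\gamma^*(a,b)^2\le\max\{a,\,1/b,\,e^{-\kappa(b/a)}\}. \tag{13}$$

*(iii) If $a<0$, then $\gamma^*(a,b)=0$.*

*Proof.* **(i)** If $N(\beta)<\infty$, then $|\omega|^{2\beta}$ is a scaling for the constant weight $N(\beta)$. Hence $\gamma^*\ge1/N(\beta)$ for every $\beta$.

Conversely, suppose $\gamma^*>0$. By Theorem 1 and (7), $\gamma^*\le1$, and the weight $1/\gamma^*$ has a scaling $X$. Put $\ell(x)=\log X(e^x)$. By (8),
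$$\ell(x')-\ell(x)\le C+2(x'-x)_+ \tag{14}$$
for almost all pairs, and therefore for all pairs of Lebesgue points of $\ell$.

Let $\mathcal K$ be the set of measurable functions $k$ such that
$$-C-2(-x)_+\le k(x)\le C+2x_+\quad\text{a.e.}$$
and $e^{k(\log|\omega|)}$ is a scaling for $1/\gamma^*$. This set is convex by Lemma 1. It is closed in $\mathcal L_1^{\rm loc}$ by dominated convergence.

The delay class is invariant under $\tau\mapsto\tau(\lambda\,\cdot)/\lambda$, so dilations of a scaling are scalings. Hence $\ell(\cdot+t)-\ell(t)\in\mathcal K$ for almost all $t$. Therefore $\mathcal K$ contains the averages
$$\ell_L(x)=\frac1{2L}\int_{-L}^L\big(\ell(x+t)-\ell(t)\big)dt=\frac1{2L}\int_0^x\big(\ell(L+y)-\ell(-L+y)\big)dy .$$
If $\pm L$ are Lebesgue points, (14) gives
$$\ell_L(x)=\frac{\ell(L)-\ell(-L)}{2L}\,x+O\Big(\frac{|x|+x^2}L\Big),$$
with leading coefficient in $[-C/(2L),\,2+C/(2L)]$. Along a subsequence, $\ell_L(x)\to2\beta x$ locally uniformly for some $\beta\in[0,1]$. Thus $|\omega|^{2\beta}$ is a scaling, and $N(\beta)\le1/\gamma^*$.

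**(ii)** The lower bound follows from (i) and (2). For the upper bound, assume first that $a>0$ and put $K=b/a$. By (2) and Lemma 1, $\log N$ is finite and convex on $[0,1]$.

In the definition of $N$, we may allow all $v\in H^1$ and all Lipschitz $f$ with $a\le\dot f\le b$. Indeed, if $v\in C_c^\infty$, we can give $f$ slope $1$ outside a large interval without changing $v\circ f$. A translation then makes $t-f(t)$ nonnegative. The extension to $H^1$ follows by density, since composition with $f$ is bounded on $H^1$.

We now construct a signal that has the maximal gain at $\beta=1$ and whose gain is controlled for nearby $\beta$. Take a real $\psi\in C_c^\infty(0,\infty)$ with $\|\psi\|=1$, and put
$$y_g(x)=\psi(x-g)-\psi(-x).$$
This signal consists of two opposite pulses and vanishes on $[0,g]$. Let $v\in C_c^\infty$ be the primitive of $y_1$. Let $f(0)=0$, with slope $a$ on $[0,1/a]$ and slope $b$ elsewhere. Then $(v\circ f)'(t)=b\,y_K(bt)$, so
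$$N(\beta)^2\ge\rho(\beta):=b^{2\beta-1}\frac{I_K(\beta)}{I_1(\beta)},\qquad I_g(\beta)=\frac1{2\pi}\int|\omega|^{2\beta-2}|\hat y_g|^2d\omega .$$
Since $I_g(1)=2$, inequality (2) gives $\rho(1)=b=N(1)^2$.

Away from the origin, the inverse Fourier transform of $\log|\omega|$ is $-1/(2|x|)$. The two pulses have disjoint supports, so
$$I_g'(1)=C_\psi+2\iint\frac{\psi(x)\psi(y)}{x+y+g}\,dx\,dy ,$$
where $C_\psi$ is a real number independent of $g$. Hence $(\log\rho)'(1)=2\log b-2\kappa_\psi$, where $\kappa_\psi$ is the expression defining $\kappa(K)$, evaluated at $\psi$.

The convex function $\log N^2$ dominates $\log\rho$ and agrees with it at $\beta=1$. It therefore lies above the tangent line of $\log\rho$ at that point. Taking the supremum over $\psi$ gives
$$\log N(\beta)^2\ge(2\beta-1)\log b+(2-2\beta)\kappa(K). \tag{15}$$

A second bound follows by duality. For $w\in H^1$,
$$|w|_\beta=\sup\Big\{\Big|\int w\dot u\,dt\Big|:\ u\in H^1,\ |u|_{1-\beta}\le1\Big\}.$$
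Also, $\int(v\circ f)\dot u\,dt=\int v\,(u\circ f^{-1})'dt$. Thus composition with $f$ has the same norm for $|\cdot|_\beta$ as composition with $f^{-1}$ has for $|\cdot|_{1-\beta}$. The inverse maps are exactly those with slopes in $[1/b,1/a]$, whose ratio is again $K$. Applying (15) to them gives
$$\log N(\beta)^2\ge(1-2\beta)\log(1/a)+2\beta\kappa(K). \tag{16}$$

Use (15) for $\beta\ge1/2$ and (16) for $\beta\le1/2$. In each case the right side is a convex combination, so
$$N(\beta)^2\ge\min\{b,\,1/a,\,e^{\kappa(K)}\}.$$
This proves (13) for $a>0$. For $a=0$, use $\gamma^*(0,b)\le\gamma^*(a',b)$ and let $a'\downarrow0$.

**(iii)** A valid constant weight would be valid for every finite $h$. This contradicts Lemma 4. ∎

Theorem 3 also determines the best constant in the standard delay-independent linear matrix inequality (LMI).

**Corollary 1.** *Let $q>0$. For $\dot x=A_px+A_d\mathcal D_\tau x$, consider the condition that there exist $P,Q>0$ with*
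$$\begin{bmatrix}A_p^TP+PA_p+Q&PA_d\\A_d^TP&-qQ\end{bmatrix}<0. \tag{17}$$
*This condition guarantees exponential stability, in every dimension and for all $\tau\in\mathcal T(\infty;a,b)$, if and only if $q\le\gamma^*(a,b)^2$.*

*Proof.* By the bounded real lemma, (17) is solvable for $P>0$ exactly when $A_p$ is Hurwitz and
$$\|Q^{1/2}(sI-A_p)^{-1}A_dQ^{-1/2}\|_\infty<\sqrt q.$$
This proves sufficiency. If $q>\gamma^{*2}$, take a plant with $\|G\|_\infty<\sqrt q$ whose loop is not exponentially stable. Put $A_p=A_G$ and $A_d=B_GC_G$, and apply (12). ∎

**Remark 3.** For $|\dot\tau|\le r\le1$, the usual LKF gives $q=1-r$, whereas Corollary 1 permits $q=1/(1+r)$. The same replacement applies to synthesis for LTI plants with $u=Fx+H\mathcal D_\tau x$. With $R=P^{-1}$, the closed-loop form of (17) becomes an LMI in $R$, $RQR$, $FR$ and $HR$ after a congruence transformation.

## 7 Numerical Values of the Threshold

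Write $\gamma^*(r)=\gamma^*(1-r,1+r)$.

**Corollary 2.** *For bounded Lipschitz delays of arbitrary size, the following hold.*

*(i) Under $|\dot\tau|\le r$, we have $\gamma^*(r)\ge1/\sqrt{1+r}$ for $0<r\le1$. Equality holds for $0.96\le r\le1$, and the inequality is strict for $0<r\le0.1$. For $r>1$, $\gamma^*(r)=0$.*

*(ii) Under $-r\le\dot\tau\le1$, the threshold is exactly $1/\sqrt{1+r}$ for $0<r\le e^{\pi/2}-1\approx3.81$.*

*(iii) Under $\dot\tau\le r$ alone, the threshold is exactly $\sqrt{1-r}$ for $0<r\le1-e^{-\pi/2}\approx0.79$.*

*Proof.* Part (ii) is (13) with $a=0$. Part (iii) follows from (13) as $b\to\infty$. In part (i), only the equality and strictness claims remain to be proved.

**Equality.** Testing $\kappa$ with dilations of $\psi(x)=1/(1+x)$ gives
$$\kappa(K)\ge\tfrac12\big(Z(g)-Z(Kg)\big)\qquad(g>0), \tag{18}$$
where, for $g\ne2$,
$$Z(g)=\int_0^\infty\frac{2\log(1+t)}{(t+2)(t+g)}\,dt=\frac{2\big(\mathrm{Li}_2(-1)-\mathrm{Li}_2(1-g)\big)}{g-2}.$$
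The power series and inversion formula for the dilogarithm give
$$Z(1/2)>1.8729,\qquad Z(49/2)<0.5124,\qquad Z(65/2)<0.4422.$$
Hence $\kappa(49)>0.680>\log1.97$ and $\kappa(65)>0.715>\log2$.

The ratio $K=(1+r)/(1-r)$ is at least $49$ on $[0.96,0.97]$ and at least $65$ on $[0.97,1]$. Thus $e^{-\kappa(K)}<1/(1+r)$ on $[0.96,1]$, and the two sides of (13) coincide.

**Strictness.** We bound $N(1/2)$ by an extension in the manner of Beurling and Ahlfors [15]. For $y\ge0$, put
$$\mathcal E(x,y)=\Big(\tfrac45f(x)+\tfrac{f(x+y)+f(x-y)}{10},\ \ \tfrac45y+\tfrac{f(x+y)-f(x-y)}{10}\Big).$$
This Lipschitz map sends the upper half-plane into itself and has boundary values $f$.

Let $p=\dot f(x)$ and $p_\pm=\dot f(x\pm y)$. The Jacobian of $\mathcal E$ is symmetric, with eigenvalues $\mu\pm d$, where
$$\mu=\tfrac25(p+1)+\tfrac{p_++p_-}{10}\ge1-\tfrac35r,\qquad d^2=\tfrac4{25}(p-1)^2+\tfrac{(p_+-p_-)^2}{100}\le\tfrac{r^2}5 .$$
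For $r\le0.1$,
$$\frac d\mu\le k:=\frac r{\sqrt5\,(1-3r/5)}<\frac r{2+r}.$$
The Jacobian is therefore uniformly positive definite, so $\mathcal E$ is injective. By a change of variables, composition with $\mathcal E$ increases the Dirichlet integral by a factor of at most $(1+k)/(1-k)<1+r$.

By Dirichlet's principle, $|v|_{1/2}^2$ is the least Dirichlet integral of an extension of $v$ to the half-plane. Hence $N(1/2)^2<1+r$. ∎

Table 1 lists the resulting bounds, rounded outward. The upper bounds for $r\le0.9$ use (18) with $g=1$.

**Table 1.** Small-gain thresholds under $|\dot\tau|\le r$.

| $r$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.96 | 1 | $>1$ |
|---|---|---|---|---|---|---|---|
| Classical value $\sqrt{1-r}$ | 0.866 | 0.707 | 0.5 | 0.316 | 0.2 | 0 | none |
| Lower bound on $\gamma^*$ | 0.894 | 0.816 | 0.755 | 0.725 | $5/7$ | $1/\sqrt2$ | 0 |
| Upper bound on $\gamma^*$ | 0.954 | 0.902 | 0.832 | 0.767 | $5/7$ | $1/\sqrt2$ | 0 |

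For $r<1$, inequalities (2), (15) and (16) give $N(0)^2=1/(1-r)$ and $N(1)^2=1+r$. Thus, for $0<r\le0.1$, every optimal exponent $\beta$ lies strictly between $0$ and $1$.

## 8 Concluding Remarks

For weights satisfying Assumption 1, frequency-scaled IQCs give exactly the gain criteria that are valid for LTI plants of all dimensions under rate-bounded delays. This equivalence leads to the optimal delay-dependent weight for $r\le2$, up to absolute constants on each octave, and to an exact variational formula for the delay-independent threshold. Under a symmetric rate bound, the collapse of the classical small-gain condition as $r\to1$ is due to its frequency-independent scaling. The threshold vanishes only for $r>1$, when $t-\tau(t)$ can decrease.

A closed form for $\gamma^*(r)$ on $0<r<0.96$ has not been obtained, and the threshold for single-loop plants remains open. The IQCs derived here are properties of the delay alone, so their use in LPV synthesis is a natural next step.
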